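# Weight First, Then Residualize: The Exact Recovery Threshold of Second-Order Stein-Encoders with Many Nuisance Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Stein-Encoder of Zhang, Xu, Shi and Guo (2026) regresses $q$ features on $p$ nuisance covariates and then weights the residuals by a function of the response. We ask whether these steps are in the right order when $p$ is comparable to the sample size. At second order they are not. We study an encoder that weights first, and find its exact asymptotic accuracy for arbitrary fixed nuisance designs. It correlates with the true index once a leverage-weighted sum of variances crosses an explicit threshold, and it is optimal among regular quadratic encoders. In a stratified design, the original order has a strictly worse threshold for every probe, and its error can be larger by an unbounded factor. When the feature covariance is known, we prove a matching low-degree lower bound for every design. For designs with high leverage, we prove a matching information-theoretic bound.

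## 1 Introduction

### 1.1 Motivations and Objectives

Multi-modal studies often summarize one group of variables after adjusting for another. Zhang et al. (2026) do this in the model $Y=f(X,\beta^\top Z)+\varepsilon$. They regress $Z$ on $X$, form a Stein moment of the residuals with a probe $T(Y)$, and read $\beta$ from that moment. When the first moment vanishes, they use an extreme eigenvector of the second, as in principal Hessian directions (Li, 1992).

Without sparsity, their guarantee requires $(p+q)/n\to0$. Their application has $n\approx1900$ and $p\approx q=400$. At such dimensions, each residual mixes information from many subjects. The probe then attaches one subject's response to a vector that partly belongs to others. This suggests two questions. How much signal survives the adjustment? Can a good probe collect all of it?

Sharp answers are known when there is no nuisance regression. Lu and Li (2020) found the phase transition of spectral estimators. Mondelli and Montanari (2019) and Luo et al. (2019) optimized the probe. Dudeja et al. (2020) treated sensing matrices with orthonormal columns, and Maillard et al. (2022) derived predictions for rotation-invariant designs. Krzakala et al. (2026) treat several indices, and Damian et al. (2024) give low-degree lower bounds.

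In those works, each response is paired with its own fully observed feature vector. Adjustment breaks that pairing through a projection that need not be random or balanced. The projection is familiar from residual maximum likelihood (Patterson and Thompson, 1971), and its squared entries govern variance estimation (Verbyla, 1993; Cattaneo et al., 2018). We determine its effect on the exact threshold for index recovery.

### 1.2 An Overview of Research Methods and Findings

Let $w_i$ be the standardized residual index of subject $i$, and put $\sigma_i^2=\mathbb E[w_i^2\mid X_i,Y_i]$. We regress on $X$ with weights $\sigma_i^{-2}$ and choose the direction with the smallest ratio of weighted to unweighted residual sum of squares.

Let $r_i$ be one minus the leverage of subject $i$, and let $m$ be the residual degrees of freedom. The encoder has nonvanishing correlation with the true index when

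$$
\sum_{i=1}^n r_i^2\operatorname{Var}(\sigma_i^2)>\frac{q}{1-q/m}. \tag{1}
$$

If the feature covariance is known, the right side becomes $q$. We compute the limiting correlation and show that no regular quadratic encoder improves on it. With $p=0$ and known covariance, we recover the optimum of Luo et al. (2019).

The lower bounds rest on a complex Gaussian representation of the likelihood's second moment. The Brascamp–Lieb inequality then separates the subjects, for any design, without losing the leading constant.

**Organization of the Paper.** Section 2 gives the model, Section 3 the encoder, and Section 4 the results. Section 5 discusses their scope. Proofs are in the Supplementary Materials below.

**Notation.** We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. The orthonormal Hermite polynomials are $h_j$, and their multivariate products are $h_\alpha$.

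## 2 Problem Setup

The covariates $X_1,\dots,X_n\in\mathbb R^p$ are fixed. We observe

$$
Z_i=AX_i+E_i,\qquad Y_i=f(X_i,\beta^\top Z_i)+\varepsilon_i .
$$

Here $E_i\sim N(0,\Sigma)$, $\Sigma\succ0$, and all $E_i,\varepsilon_i$ are independent. The matrix $A$ is unknown and unrestricted. Normalize $\beta^\top\Sigma\beta=1$ and put $w_i=\beta^\top E_i$. Then $Y_i=f_i(w_i)+\varepsilon_i$, where $f_i(w)=f(X_i,\beta^\top AX_i+w)$. Accuracy is the squared correlation

$$
\rho(b)=\frac{(b^\top\Sigma\beta)^2}{b^\top\Sigma b}.
$$

Let $\mathbf X$ and $\mathbf Z$ be the data matrices. Let $M$ be the projection onto the orthogonal complement of the column space of $\mathbf X$. Write $m=\operatorname{rank}M$ and $r_i=M_{ii}$, and define

$$
\sigma_i^2=\mathbb E[w_i^2\mid Y_i],\qquad \lambda_i=\operatorname{Var}(\sigma_i^2)\le2,\qquad \mathcal I=\sum_i r_i^2\lambda_i .
$$

We treat known and unknown covariance together by setting

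$$
\gamma=\begin{cases}0,&\Sigma\text{ known},\\ q/m,&\Sigma\text{ unknown},\end{cases}
\qquad q_*=\frac q{1-\gamma}.
$$

**Assumption 2.1 (Second-order regime).** $\mathbb E[w_i\mid Y_i]=0$ for every $i$.

**Assumption 2.2 (Dimensions).** We have $q\to\infty$, and for a constant $K$,
$$
n\le q^K,\qquad \sum_i r_i^2\le Kq,\qquad q\le(1-1/K)m .
$$

**Assumption 2.3 (Weights).** $\sup_{n,i}\mathbb E\sigma_i^{-j}<\infty$ for every $j\ge1$.

The first assumption says that first-order Stein moments vanish for every probe. It holds when each $f_i$ is even. The second allows any leverage pattern, including $p/n\to1$.

The third holds for Gaussian noise of fixed variance when the derivatives $f_i'$ have a common polynomial bound. Indeed, the Cramér–Rao inequality gives $\sigma_i^{-2}\le\mathbb E[\{w_i-f_i'(w_i)\varepsilon_i/\operatorname{Var}\varepsilon_i\}^2\mid Y_i]$.

## 3 Methodology: The Weight-First Encoder

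### 3.1 Definition and Interpretation

For $b\in\mathbb R^q$, let

$$
\mathrm{RSS}(b)=\min_a\sum_i(b^\top Z_i-a^\top X_i)^2,\qquad
\mathrm{WRSS}(b)=\min_a\sum_i\frac{(b^\top Z_i-a^\top X_i)^2}{\sigma_i^2}.
$$

**Definition 3.1 (Weight-first encoder).** If $\Sigma$ is unknown, $\widehat\beta$ minimizes $\mathrm{WRSS}(b)/\mathrm{RSS}(b)$. If $\Sigma$ is known, it maximizes $\{\mathrm{RSS}(b)-\mathrm{WRSS}(b)\}/b^\top\Sigma b$.

Choose an $m\times n$ matrix $U$ with $U^\top U=M$ and $UU^\top=I$, and call its columns $u_i$. Set

$$
V=U\mathbf Z,\qquad D=\operatorname{diag}(\sigma_i^2),\qquad C=UDU^\top .
$$

The minimum of $e^\top D^{-1}e$ subject to $Ue=y$ is $y^\top C^{-1}y$. Hence

$$
\mathrm{RSS}(b)=|Vb|^2,\qquad \mathrm{WRSS}(b)=b^\top V^\top C^{-1}Vb .
$$

Given $Y=(Y_1,\dots,Y_n)$, the vector $V\beta$ has mean zero and covariance $C$. If it were conditionally Gaussian, Definition 3.1 would be a residual-likelihood version of likelihood-based dimension reduction (Cook and Forzani, 2009). We do not assume that it is.

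### 3.2 Estimation and Comparison Class

Computing $\widehat\beta$ takes two regressions and one generalized eigenproblem. As with optimal probes, the weights depend on the link.

For a symmetric matrix $B$ depending only on $(\mathbf X,Y)$, the *quadratic encoder* $\widehat\beta_B$ maximizes

$$
\frac{b^\top V^\top BVb}{|Vb|^2}\quad(\Sigma\text{ unknown}),\qquad
\frac{b^\top V^\top BVb}{b^\top\Sigma b}\quad(\Sigma\text{ known}).
$$

Our encoder uses $B=I-C^{-1}$. The second-order estimator of Zhang et al., with least squares and the sample covariance, uses $B=\pm U\operatorname{diag}\{T(Y_i)\}U^\top$. We call it the *residualize-first encoder*. When $p=0$, the weights $1-\sigma_i^{-2}$ give our matrix. When $p>0$, inversion and projection generally do not commute.

## 4 Theoretical Properties

### 4.1 Threshold and Accuracy

For $x\ge0$, define the decreasing function

$$
\Theta(x)=\operatorname{tr}\big[\{(1-\gamma)C-I\}^2(I+xC)^{-1}\big].
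$$

Let $s$ solve $\Theta(s)=q$ if $\Theta(0)>q$, and put $s=0$ otherwise. This number can be computed from the design and the weights, without looking at $\mathbf Z$.

**Theorem 4.1 (Exact accuracy).** *Suppose Assumptions 2.1–2.3 hold and $\liminf\mathcal I/q_*>1$. Then $1/s=O_p(1)$ and*
$$
\rho(\widehat\beta)=\frac s{1+s}+o_p(1).
$$

For a full-rank design with equal leverages and $\lambda_i=\lambda$, condition (1) becomes

$$
\lambda\,(n-p)(n-p-q)>nq .
$$

At $n=1900$ and $p=q=400$, this asymptotic formula asks for $\lambda>0.46$. If $A$ and $\Sigma$ were known, it would ask for $\lambda>0.21$.

### 4.2 Optimality and the Cost of Residualizing First

Call $B$ *regular* if, with probability tending to one, $\|B\|\le K$ and at least $(1+1/K)q$ of its eigenvalues lie below $\lambda_{\max}(B)-1/K$. This excludes nearly flat objectives such as $B=0$.

**Theorem 4.2 (Optimality).** *Suppose Assumptions 2.1–2.3 hold and $m\le Kq$. For every regular $B$,*
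$$
\rho(\widehat\beta_B)\le\frac s{1+s}+o_p(1).
$$
*If $\limsup\mathcal I/q_*\le1$, the right side is $o_p(1)$.*

The next result shows that a better probe cannot repair the original order. Divide the subjects into strata of a fixed size $k\ge3$, and let $X$ consist of stratum indicators. Let $Y_i=\mathbf 1\{|w_i|\le\eta\}$, where $\mathbb P(Y_i=1)=1/k$. Suppose $\Sigma$ is unknown and $q/n\to\alpha>0$. Write $\alpha_*$ for the value of $\alpha$ that gives equality in (1).

**Theorem 4.3 (Separation for every probe).** *In this model, let $\widetilde\beta$ be the residualize-first encoder with any nonconstant probe.*

*(a) There is $\alpha_1<\alpha_*$, depending only on $k$, such that for $\alpha_1<\alpha<\alpha_*$ we have $\rho(\widetilde\beta)\to_p0$, while $\rho(\widehat\beta)$ is bounded away from zero in probability.*

*(b) If $\alpha\le1/(24k)$, then*
$$
1-\rho(\widehat\beta)\le\frac{40\alpha}{k}+o_p(1),\qquad
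1-\rho(\widetilde\beta)\ge\frac{\alpha}{900}-o_p(1).
$$

The constants are not optimized. Since $p/n=1/k$, the error ratio can be arbitrarily large even when the covariates use a small fraction of the sample.

### 4.3 Limits for Other Procedures

Take $\Sigma=I$ and draw $\beta$ uniformly from the sphere, holding the functions $f_i$ and the noise laws fixed. Let $\mathbb P$ be the resulting law of $(Y,V)$. Let $\mathbb Q$ be the product of its two marginals.

**Theorem 4.4 (Low-degree bound for every design).** *Suppose Assumptions 2.1 and 2.2 hold and $\limsup\mathcal I/q<1$. There is $\delta>0$ such that*
$$
\sup_F\frac{\mathbb E_{\mathbb P}F}{(\mathbb E_{\mathbb Q}F^2)^{1/2}}=O(1).
$$
*The supremum is over polynomials in $V$ of degree at most $\delta q$, whose coefficients are arbitrary square-integrable functions of $Y$.*

Thus no such polynomial separates the two laws by a diverging number of standard deviations. Under more conditions, we can rule out estimation at any computational cost.

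**Assumption 4.1 (Noisy symmetric response).** For every $i$:

- $\mathbb E[w_i^3\mid Y_i]=0$;
- $\sum_{j\ge0}\mathbb E\{\mathbb E[h_j(w_i)\mid Y_i]^2\}\le K$;
- the maximal correlation of $w_i$ and $Y_i$ is at most $1-1/K$.

This holds for uniformly bounded even $f_i$ with Gaussian noise of fixed variance.

Call an estimator $b$ *equivariant* if the line spanned by $Vb$ depends only on $Y$ and the column space of $V$. All quadratic encoders for unknown $\Sigma$ with a unique maximizing direction have this property.

**Theorem 4.5 (Information-theoretic threshold).** *Suppose Assumptions 2.1, 2.2 and 4.1 hold. There is $r_0>0$, depending only on $K$, such that the following hold whenever $\max_i r_i\le r_0$ and $\limsup\mathcal I/q_*\le1$.*

*(a) If $\Sigma$ is known, every estimator $b$ satisfies $\inf_{A,\beta}\mathbb E\rho(b)\to0$. The functions $f_i$ and the noise laws are held fixed and may be known.*

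*(b) If $\Sigma$ is unknown, every equivariant estimator $b$ satisfies $\rho(b)\to_p0$.*

Holding $f_i$ fixed lets $f$ change with $A$ and $\beta$, which the model permits. The constant $r_0$ does not depend on the distance to the threshold. For equal leverages, the threshold is therefore exact on a whole interval of values of $p/n$.

## 5 Significance Statement

With many nuisance covariates, the response should enter the nuisance regression itself. This costs one extra regression and gives the best accuracy among regular quadratic encoders.

The results have three limits. The optimal weights require knowledge of the link. The lower bounds allow an unrestricted $A$, so they need not apply under sparsity. Finally, outside Theorem 4.5 our impossibility results concern low-degree tests and quadratic encoders, and do not exclude exhaustive search.

# Supplementary Materials

## A Preliminary Estimates

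By a change of coordinates, take $\Sigma=I$ and $\beta=e_1$. Then $V=[v,G]$, where $v=Uw$ and $G$ is an $m\times(q-1)$ standard Gaussian matrix independent of $(Y,v)$. Unconditionally, $V$ is standard Gaussian. Hence, for some $c_1>0$ and with probability tending to one,

$$
c_1mI\preceq V^\top V\preceq4mI. \tag{2}
$$

Write $\Delta=C-I$ and $J=(1-\gamma)C-I$.

**Lemma A.1.** *Under Assumptions 2.1–2.3:*

*(i) $\operatorname{tr}\Delta=o_p(q)$, $\operatorname{tr}\Delta^2=\mathcal I+o_p(q)$ and $\operatorname{tr}\Delta^4=O_p(q)$.*

*(ii) $\|C^{-1}\|=O_p(q^{1/8})$ and $\|C^{-1}-I\|_F^2=O_p(q)$.*

*(iii) If $H$ is symmetric, depends only on $Y$, and has $\|H\|_F^2=O_p(q^{3/2})$, then $v^\top Hv=\operatorname{tr}HC+o_p(q)$.*

*Proof.* (i) We have $\Delta=\sum_i\zeta_iu_iu_i^\top$, where the $\zeta_i=\sigma_i^2-1$ are independent and centered, with bounded moments. Thus $\mathbb E(\operatorname{tr}\Delta)^2=\mathbb E\operatorname{tr}\Delta^2=\mathcal I$. Expanding and using $M_{ij}^2\le r_ir_j$ bounds both $\operatorname{Var}(\operatorname{tr}\Delta^2)$ and $\mathbb E\operatorname{tr}\Delta^4$ by a constant times
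$$
\sum_{i,j}r_ir_jM_{ij}^2\le\sum_i r_i\sum_jM_{ij}^2=\sum_i r_i^2 .
$$

(ii) The first claim follows from $\|C^{-1}\|\le\max_i\sigma_i^{-2}$, the moment bounds and $n\le q^K$.

For the second, eigenvalues of $C$ that are at least $1/2$ contribute at most $4\operatorname{tr}\Delta^2$. There are at most $4\operatorname{tr}\Delta^2$ others. The minimization in Section 3.1 gives $C^{-1}\preceq\widetilde C:=UD^{-1}U^\top$. Also $\|\mathbb E\widetilde C\|=O(1)$ and $\mathbb E\|\widetilde C-\mathbb E\widetilde C\|_F^2=O(q)$. So the remaining eigenvalues contribute $O_p(q)$.

(iii) Given $Y$, the $w_i$ are independent and centered. The conditional mean is $\operatorname{tr}HC$. The conditional variance is at most $2\|H\|_F^2\max_i\mathbb E[w_i^4\mid Y_i]$, and this maximum is $O_p(q^{1/8})$. ∎

Since $J=(1-\gamma)\Delta-\gamma I=\Delta-\gamma C$ and $\gamma^2m=\gamma q$, the lemma gives

$$
\Theta(0)-q=(1-\gamma)^2(\mathcal I-q_*)+o_p(q),\qquad
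\operatorname{tr}J^2C+\operatorname{tr}J^2C^{-1}=O_p(q). \tag{3}
$$

By Cauchy–Schwarz,

$$
-\Theta'(x)=\operatorname{tr}J^2C(I+xC)^{-2}\ge\frac{\Theta(x)^2}{\operatorname{tr}J^2C^{-1}}. \tag{4}
$$

## B A Random Matrix Lemma

The next lemma adapts the eigenvalue calculation of Lu and Li (2020) and Mondelli and Montanari (2019). We prove it because we need general indefinite matrices and unbounded $m/q$.

Consider deterministic sequences $B,v$ with

$$
B\preceq O(1)I,\qquad \|B\|=o(\sqrt q),\qquad
\|B\|_F^2+|Bv|^2+|v^\top Bv-\operatorname{tr}B|=O(q). \tag{5}
$$

Put $b_+=\max\{0,\lambda_{\max}(B)\}$ and $F_\tau=B(\tau I-B)^{-1}$. Define

$$
\psi(\tau)=\frac{\tau(q+\operatorname{tr}F_\tau)-\operatorname{tr}B}{q},\qquad
\chi(\tau)=\frac{\tau v^\top F_\tau v-\operatorname{tr}B}{q}.
$$

Because $\tau F_\tau=B+B^2(\tau I-B)^{-1}$,

$$
\psi'(\tau)=1-\operatorname{tr}F_\tau^2/q,\qquad \chi'(\tau)=-v^\top F_\tau^2v/q .
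$$

Pass to a subsequence on which $b_+$ converges and $\psi,\chi$ converge locally uniformly off $(-\infty,b_+]$. We use the same letters for the limits. Then $\psi(\tau)=\tau+\int(\tau-x)^{-1}\nu(dx)$ for a finite measure $\nu$.

Let $\tau_*=\inf\{\tau>b_+:\psi'(\tau)>0\}$. On $(\tau_*,\infty)$, the function $\psi-\chi$ increases strictly to infinity. Let $\tau_\epsilon$ be the solution of $\psi-\chi=\epsilon$ there, if it exists, and put
$$
\rho_\epsilon=\frac{\psi'(\tau_\epsilon)}{\psi'(\tau_\epsilon)-\chi'(\tau_\epsilon)} .
$$
A *near-maximizer* is a unit vector $b$ with $b^\top V^\top BVb\ge\lambda_{\max}(V^\top BV)-o_p(q)$.

**Lemma B.1.** *The quantity $\{\lambda_{\max}(V^\top BV)-\operatorname{tr}B\}/q$ converges in probability to a constant $\Gamma_0$. Let $b$ be a near-maximizer.*

*(a) If $\tau_0$ exists, then $\Gamma_0=\psi(\tau_0)$ and $b_1^2\to_p\rho_0$.*

*(b) Either $b_1\to_p0$, or for every $\epsilon>0$ the root $\tau_\epsilon$ exists, $|\psi(\tau_\epsilon)-\Gamma_0|\le\epsilon$, and $b_1^2\le\rho_\epsilon+o_p(1)$.*

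*Proof.* Put $S=\{G^\top BG-(\operatorname{tr}B)I\}/q$ and $\psi_*=\lim_{\tau\downarrow\tau_*}\psi(\tau)$.

**Step 1: an upper bound on the edge.** We use the following form of Gordon's (1985) inequality. Suppose two centered Gaussian arrays $P_{ij},P'_{ij}$ have equal covariances within each row, and the covariances of $P$ between different rows are at least those of $P'$. Then, for constants $d_{ij}$, the variable $\max_i\min_j(P_{ij}+d_{ij})$ is stochastically at most $\max_i\min_j(P'_{ij}+d_{ij})$.

Write $y=y_++y_-$, with components in the positive and negative spectral subspaces of $B$. With $B^\dagger$ the pseudoinverse,
$$
\lambda_{\max}(G^\top BG)=\max_{|a|=1,\,y_+}\ \min_{y_-}\ \{2y^\top Ga-y^\top B^\dagger y\}.
$$
Compare $y^\top Ga+\xi|y|$ with $y^\top g+|y|\,a^\top g'$, where $\xi,g,g'$ are independent standard Gaussians. The difference of covariances is
$$
(|y||y'|-y^\top y')(1-a^\top a')\ge0,
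$$
and it vanishes when $a=a'$. Apply Gordon's inequality on finite nets of large balls and pass to the limit. For $\tau>b_+$, use $2|y|\,a^\top g'\le\tau|g'|^2+|y|^2/\tau$, and restrict to the event $\xi\ge0$. This gives
$$
\mathbb P\{\lambda_{\max}(G^\top BG)>x\}\le2\,\mathbb P\{\tau|g'|^2+\tau g^\top F_\tau g\ge x\}.
$$
The variable on the right has variance $O(q)$. Therefore $\lambda_{\max}(S)\le\psi_*+o_p(1)$.

**Step 2: the resolvent.** Fix $z$ with $\operatorname{Im}z>0$. Let
$$
R=(zI-S)^{-1},\qquad \hat e=\operatorname{tr}R/q,\qquad e=\mathbb E\hat e,\qquad H=GRG^\top/q .
$$
Work in an eigenbasis of $B$, with eigenvalues $B_j$. Changing signs of rows of $G$ shows that $\mathbb EH$ is diagonal.

The gradient of $\hat e$ in $G$ is $2BGR^2/q^2$. The Gaussian Poincaré inequality therefore gives $\operatorname{Var}\hat e=O(q^{-2})$. For deterministic $y$ of bounded norm, the gradient of $y^\top Hy$ has norm
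$$
O\big(|G^\top y|/q+\|BG\|\,|G^\top y|^2/q^2\big).
$$
Since $\|BG\|$ is $O(\|B\|_F+\sqrt q\|B\|)=o(q)$ in $L^4$, we also have $\operatorname{Var}(y^\top Hy)\to0$.

Let $g_j$ be row $j$ of $G$. Gaussian integration by parts gives
$$
\mathbb EH_{jj}=e+B_j\mathbb E[\hat eH_{jj}]+\frac{B_j}{q^2}\mathbb E[g_j^\top R^2g_j]
=e+eB_j\mathbb EH_{jj}+O(|B_j|/q).
$$
Put $\tilde\tau=1/e$. It is bounded because $\mathbb E\operatorname{tr}S^2=O(q)$. Cauchy–Schwarz gives $\operatorname{Im}\tilde\tau\ge\operatorname{Im}z$. Thus $\mathbb EH_{jj}=(\tilde\tau-B_j)^{-1}+O(|B_j|/q)$. Substituting into the expectation of the identity
$$
z\hat e-\frac{q-1}q=\frac1q\sum_jB_j(H_{jj}-\hat e)
$$
yields $z=\psi(\tilde\tau)+o(1)$.

Take $z=\psi(\tau)$ with $\operatorname{Im}\tau$ large. Since $|\psi'-1|\le1/2$ far above the real axis, $\tilde\tau\to\tau$. Hence, at $z=\psi(\tau)$,

$$
\hat e\to_p1/\tau,\qquad y^\top Hy-y^\top(\tau I-B)^{-1}y\to_p0. \tag{6}
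$$

On $\operatorname{Re}\tau>\tau_*$ we have $\int|\tau-x|^{-2}\nu(dx)<1$, so $\psi(\tau)$ avoids $(-\infty,\psi_*]$. By Step 1, the functions in (6) are analytic and bounded on each compact subset of this half-plane, with probability tending to one. Vitali's theorem extends (6), with derivatives, to all real $\tau>\tau_*$.

**Step 3: the edge is attained.** Let $\tau\downarrow\tau_*$ after taking the limit in (6).

- If $\tau_*>b_+$, the limit $1/\{\tau^2\psi'(\tau)\}$ of $\operatorname{tr}R^2/q$ diverges.
- If $\tau_*=b_+>0$, the limit of $y^\top Hy$ diverges for a top unit eigenvector $y$ of $B$.
- If $\tau_*=0$, the limit of $\hat e$ diverges.

In each case $\|R\|$ becomes arbitrarily large. So $\lambda_{\max}(S)\to_p\psi_*$.

**Step 4: the first coordinate.** For real $\epsilon$, let
$$
S_\epsilon=\{V^\top BV-(\operatorname{tr}B)I\}/q+\epsilon e_1e_1^\top .
$$
For $\tau>\tau_*$, the Schur complement of $\psi(\tau)I-S$ in $\psi(\tau)I-S_\epsilon$ converges to $\psi(\tau)-\chi(\tau)-\epsilon$. This is (6) with $y=Bv/\sqrt q$.

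Consequently $\lambda_{\max}(S_\epsilon)\to_p\Gamma_\epsilon$, where $\Gamma_\epsilon=\psi(\tau_\epsilon)$ if the root exists and $\Gamma_\epsilon=\psi_*$ otherwise. The function $\epsilon\mapsto\Gamma_\epsilon$ is convex and 1-Lipschitz, with derivative $\rho_\epsilon$ wherever the root exists. A near-maximizer satisfies
$$
\epsilon b_1^2\le\Gamma_\epsilon-\Gamma_0+o_p(1).
$$
Letting $\epsilon\to0$ from both sides proves (a). If the root is missing for some $\epsilon>0$, then $\Gamma_\epsilon=\Gamma_0$ and $b_1\to_p0$. Otherwise convexity proves (b). ∎

## C Proofs of Theorems 4.1–4.3

We condition on $(Y,v)$, which is independent of $G$. On events of arbitrarily high probability, the estimates of Section A hold with deterministic constants and null sequences. It therefore suffices to argue along deterministic subsequences.

### C.1 Proof of Theorem 4.1

We have $q=\Theta(s)\le\operatorname{tr}J^2C^{-1}/s$ and $\Theta(0)-q\le s\operatorname{tr}J^2C$. By (3), both $s$ and $1/s$ are $O_p(1)$. Set

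$$
B=(1-\gamma)I-C^{-1},\qquad \tau=1-\gamma+s,\qquad F=F_\tau=J(I+sC)^{-1}.
$$

Then $\widehat\beta=\widehat\beta_B$ and $\tau\ge b_++s$. Conditions (5) follow from Lemma A.1 and (3), because $\operatorname{tr}B^2C=\operatorname{tr}J^2C^{-1}$. The definition of $s$ and Lemma A.1(i) give

$$
(1-\gamma)\operatorname{tr}FC-\operatorname{tr}F=q,\qquad
\operatorname{tr}F+s\operatorname{tr}FC=\operatorname{tr}J=-\gamma m+o(q).
$$

If $\gamma=q/m$, these imply $\operatorname{tr}FC=o(q)$ and $\operatorname{tr}F=-q+o(q)$. For either value of $\gamma$, they imply $\operatorname{tr}F\Delta=q+o(q)$. By Lemma A.1(iii), $\psi(\tau)=\chi(\tau)$ in the limit.

Also $\operatorname{tr}F^2+s\operatorname{tr}F^2C=\Theta(s)=q$, so $\psi'(\tau)=-s\chi'(\tau)$. This is positive, since (4) bounds $\operatorname{tr}F^2C/q$ away from zero. Lemma B.1(a) shows that every near-maximizer has $b_1^2=s/(1+s)+o_p(1)$. This settles the case of known $\Sigma$.

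For unknown $\Sigma$, the same lemma gives
$$
\lambda_{\max}(V^\top BV)=\tau(q+\operatorname{tr}F)+o_p(q)=o_p(q).
$$
By (2), the maximum of $b^\top V^\top BVb/|Vb|^2$ is $o_p(q/m)$. Its unit maximizer is therefore a near-maximizer. ∎

### C.2 Proof of Theorem 4.2

Apply Lemma A.1(iii) to the powers of $B$. Since $\|B\|\le K$ and $m\le Kq$, polynomial approximation extends its conclusion to every fixed continuous function of $B$.

Suppose first that $\Sigma$ is unknown. By Lemma B.1, along a subsequence,
$$
q^{-1}\lambda_{\max}\{V^\top(B-\mu I)V\}
$$
has a deterministic limit for every rational $\mu$. By (2), its slopes in $\mu$ lie between two negative constants. Its zero, which is the top generalized eigenvalue, therefore converges to a constant $\mu$. Replace $B$ by $B-\mu I$. The normalized encoder is now a near-maximizer, and $\lambda_{\max}(V^\top BV)=o_p(q)$. For known $\Sigma$, no shift is needed.

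If the accuracy does not tend to zero, use Lemma B.1(b) and put $F=F_{\tau_\epsilon}$. Since $\psi'(\tau_\epsilon)>0$, eventually $\operatorname{tr}F^2<q$. Regularity gives at least $(1+1/K)q$ eigenvalues of $F$ that are at most $K\tau_\epsilon-1$. So $\tau_\epsilon$ is bounded below, uniformly in $\epsilon$.

The equation for $\tau_\epsilon$ now gives $\operatorname{tr}F\Delta=q\{1+O(\epsilon)\}$. For unknown $\Sigma$, the bound $|\psi(\tau_\epsilon)-\Gamma_0|\le\epsilon$ also gives $\operatorname{tr}F=-q\{1+O(\epsilon)\}$. In both cases, for large $q$,

$$
\operatorname{tr}F^2<q,\qquad
\operatorname{tr}F\Delta=q\{1+O(\epsilon)\},\qquad
\operatorname{tr}FJ=q\{1+O(\epsilon)\}. \tag{7}
$$

Fix $x\ge0$ with $x/(1+x)\le\inf_{\epsilon>0}\rho_\epsilon$. The formula for $\rho_\epsilon$ gives $\operatorname{tr}F^2(I+xC)\le q+o(q)$. As in the scalar optimization of Luo et al. (2019), we bound the signal by this quadratic form. Cauchy–Schwarz gives
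$$
(\operatorname{tr}FJ)^2\le\operatorname{tr}\{F^2(I+xC)\}\,\Theta(x).
$$
Letting $\epsilon\downarrow0$ shows that $\liminf\Theta(x)/q\ge1$.

By (3) and (4), the function $q/\Theta$ increases at a rate bounded away from zero. Hence $x\le s+o(1)$, which proves the inequality. The same monotonicity and (3) give $s=o_p(1)$ when $\limsup\mathcal I/q_*\le1$. ∎

### C.3 Proof of Theorem 4.3

Let $W=U\operatorname{diag}(Y_i)U^\top$. Every probe is affine on $\{0,1\}$, so $\widetilde\beta$ is $\widehat\beta_W$ or $\widehat\beta_{-W}$. We treat both.

Let $a_y=\mathbb E[w_i^2\mid Y_i=y]$. Then
$$
C=a_0(I-W)+a_1W,\qquad a_0>1,\qquad 0<a_1\le\eta^2\le2/k^2 .
$$
A stratum with $j$ ones, where $0<j<k$, contributes to $W$ the eigenvalues $1$, $1-j/k$ and $0$. Their multiplicities are $j-1$, $1$ and $k-j-1$. The events $j=1$ and $j=2$ each have probability at least $1/(2e)$. Thus, with probability tending to one,

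$$
0,\quad 1-1/k,\quad 1\qquad\text{each have multiplicity at least }n/(6k). \tag{8}
$$

We next check regularity for $\alpha<\alpha_*$, omitting $o_p(n)$ terms. Put $d=\operatorname{rank}W\le n/k$. Above the threshold,
$$
m\le(1-\gamma)\operatorname{tr}C^2\le a_0(m-q),\qquad
m=\operatorname{tr}C\ge a_0(m-d)+a_1d .
$$
Hence $q\le(1-a_1/a_0)d$. Also $m-d\ge d$, and all nonzero eigenvalues of $W$ are at least $1/k$. So both $W$ and $-W$ are regular for a sufficiently large $K$.

Unless the accuracy tends to zero, (7) therefore holds for a matrix $F=\phi(W)$. The function $1/(1+\phi)$ is positive and affine on $[0,1]$, because $(I+F)^{-1}=I-B/\tau_\epsilon$.

(a) By (7), $\|F-J\|_F^2\le\Theta(0)-q+O(\epsilon q)$. By (3), this is an arbitrarily small multiple of $n$ when $\alpha$ is close to $\alpha_*$ and $\epsilon$ is small. Then (8) forces $(I+F)^{-1}$ to be arbitrarily close to $\{(1-\gamma)C\}^{-1}$ at three distinct fixed eigenvalues of $C$. The first function is affine in $C$ and the second is strictly convex, a contradiction. Theorem 4.1 gives the claim about $\widehat\beta$.

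(b) On the eigenspace where $W=1$, we have $|J|\ge7/9$. Thus
$$
\Theta(x)\ge\frac{n}{10k(1+2x/k^2)} .
$$
For $\alpha\le1/(24k)$, this places us above the threshold and gives $s\ge k/(40\alpha)$. Theorem 4.1 proves the first bound.

For the second, (7) and (8) give $|\phi(0)|,|\phi(1)|\le1/2+o(1)$. The same bound holds on $[0,1]$ by monotonicity. Put $\phi_*=\max\{|\phi(0)|,|\phi(1-1/k)|\}$. Since $\phi/(1+\phi)$ is affine and $k\ge3$, extrapolation gives $\|F\|\le\{6+o(1)\}\phi_*$. Moreover,
$$
\operatorname{tr}|\Delta|\le\sum_i|\sigma_i^2-1|\le2n/k+o_p(n).
$$
So (7) gives $\phi_*\ge\{1-O(\epsilon)\}\alpha k/12$. At both eigenvalues defining $\phi_*$, we have $C\ge1/k$. By (8),
$$
-\chi'(\tau_\epsilon)=\lim\frac{\operatorname{tr}F^2C}{q}\ge\{1-O(\epsilon)\}\frac{\alpha}{864}.
$$
Since $\psi'\le1$, this gives $1-\rho_\epsilon\ge\alpha/900$ for small $\epsilon$. ∎

## D Proofs of Theorems 4.4 and 4.5

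### D.1 A Second-Moment Bound for Every Design

With $v=Uw$, define
$$
\Phi_j=\sum_{|\alpha|=j}\mathbb E\{\mathbb E[h_\alpha(v)\mid Y]^2\},\qquad
\Phi(c)=\sum_{j\ge0}\Phi_jc^j .
$$

**Lemma D.1.** *Under Assumption 2.1, there is an absolute constant $K_0$ such that*
$$
\log\Phi(c)\le\tfrac12\mathcal Ic^2+K_0c^3\sum_i r_i^3\qquad(0\le c\le1/2). \tag{9}
$$
*If Assumption 4.1 also holds, there is $K_1$, depending only on $K$, such that*
$$
\log\Phi(c)\le\tfrac12\mathcal Ic^2+K_1c^4\sum_i r_i^3\qquad(0\le c\le1). \tag{10}
$$

*Proof.* For $\omega\in\mathbb C$, put
$$
\ell_i(\omega)=\mathbb E[e^{\omega w_i-\omega^2/2}\mid Y_i],\qquad
\varphi_i(\omega)=\mathbb E|\ell_i(\omega)|^2 .
$$
Since $\sum_iu_iu_i^\top=I$, for $z\in\mathbb C^m$ we have
$$
\sum_\alpha\mathbb E[h_\alpha(v)\mid Y]\frac{z^\alpha}{\sqrt{\alpha!}}
=\mathbb E[e^{z^\top v-z^\top z/2}\mid Y]=\prod_i\ell_i(u_i^\top z).
$$
The monomials $z^\alpha/\sqrt{\alpha!}$ are orthonormal for a standard complex Gaussian $z$. The $Y_i$ are independent. Therefore
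$$
\Phi(c)=\mathbb E\prod_i\varphi_i(\sqrt c\,u_i^\top z).
$$

We use the geometric Brascamp–Lieb inequality (Ball, 1989; Barthe, 1998) in Gaussian form. If orthogonal projections $P_i$ and positive numbers $r_i$ satisfy $\sum_ir_iP_i=I$, then for a standard Gaussian $z$ and nonnegative functions $F_i$,
$$
\mathbb E\prod_iF_i(P_iz)\le\prod_i\{\mathbb EF_i(P_iz)^{1/r_i}\}^{r_i}.
$$
Take $P_i$ to be the projection of $\mathbb C^m=\mathbb R^{2m}$ onto $\mathbb Cu_i$, omitting zero columns. With $g$ a standard complex Gaussian scalar,

$$
\Phi(c)\le\prod_i\big\{\mathbb E\varphi_i(\sqrt{cr_i}\,g)^{1/r_i}\big\}^{r_i}. \tag{11}
$$

Fix one factor and drop its index. Write $x=|\omega|^2$. Conditional expectation is an $L^2$ contraction and removes the first Hermite term. Thus $1\le\varphi(\omega)\le e^x-x$, and $0\le\log\varphi(\omega)\le\min(x,x^2)$.

The average of $\varphi$ over the argument of $\omega$ is
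$$
\sum_j\mathbb E\{\mathbb E[h_j(w)\mid Y]^2\}\frac{x^j}{j!}.
$$
Consequently, the angular average of $\log\varphi$ is at most $\lambda x^2/4+x^3$. To see this, use $\log\varphi\le\varphi-1$ for $x\le1$ and $\log\varphi\le x$ for $x>1$. Under Assumption 4.1, the term $x^3$ can be replaced by $x^4$.

Now take $\omega=\sqrt{cr}\,g$ and $a=r^{-1}\log\varphi(\omega)$. The variable $\xi=|g|^2$ is standard exponential, and
$$
0\le a\le\min(c\xi,c^2r\xi^2),\qquad
\mathbb Ea\le\tfrac12\lambda c^2r+6c^3r^2 .
$$
Under Assumption 4.1, the last term becomes $24c^4r^3$. For $c\le1/2$,
$$
e^a\le1+a+\tfrac12c^4r^2\xi^4e^{\xi/2}. \tag{12}
$$
Taking expectations and using (11) proves (9), and proves (10) for $c\le1/2$.

For $c>1/2$, inequality (12) still holds on $\{x\le1/2\}$. Put $\theta(\omega)=\varphi(\omega)e^{-|\omega|^2}$. The maximal correlation bound gives $\varphi\le1+(1-1/K)^2(e^x-1)$. Hence $\theta\le1-\delta$ on $\{x>1/2\}$, for some $\delta=\delta(K)>0$. Assumption 4.1 also gives $\pi^{-1}\int_{\mathbb C}\theta\le K$. Therefore
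$$
\mathbb E[e^a\mathbf 1\{x>1/2\}]
\le\frac2{\pi r}\int_{x>1/2}\theta^{1/r}
\le\frac{2K}r(1-\delta)^{1/r-1}=O(r^2).
$$
This completes (10). ∎

### D.2 Proof of Theorem 4.4

Let $t$ be the inner product of two independent uniform unit vectors in $\mathbb R^q$. By the Hermite expansion in $V$, the squared supremum in the theorem equals $\sum_{j\le d}\Phi_j\mathbb Et^j$, where $d=\lfloor\delta q\rfloor$. We split by the size of $t$, as in Bandeira et al. (2022).

By (9), there are $\epsilon>0$ and $c_0\in(0,1/2]$ with $\log\Phi(c)\le(1-\epsilon)qc^2/2$ for $0\le c\le c_0$. The even moments of $\sqrt q\,t$ are at most those of a standard Gaussian. So the event $|t|\le c_0$ contributes at most
$$
\mathbb Ee^{(1-\epsilon)qt^2/2}\le\epsilon^{-1/2}.
$$
Its complement contributes at most
$$
c_0^{-d}\,\Phi(c_0)\,\mathbb P(|t|>c_0)\le2c_0^{-d}e^{-\epsilon qc_0^2/2}.
$$
This tends to zero when $\delta$ is small. ∎

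### D.3 Proof of Theorem 4.5

Choose $r_0$ small enough that (10) gives

$$
\log\Phi(c)\le\tfrac12\mathcal Ic^2+qc^4/16\qquad(0\le c\le1). \tag{13}
$$

Since $\Phi(1)<\infty$, the law of $v$ given $Y$ has a square-integrable density $L_Y$ relative to the standard Gaussian law. For standard Gaussian $v,v'$ with correlation $c$, independent of $Y$, we have $\mathbb EL_Y(v)L_Y(v')=\Phi(c)\le\Phi(|c|)$.

We use a posterior second-moment argument in the spirit of Banks et al. (2018). Suppose a parameter and the data have joint density $L$ relative to a reference law. Let $\mathcal L$ be the reference conditional mean of $L$ given the data. Let $\mathcal L_{\mathcal E}$ be the reference conditional mean of $LL'\mathbf 1_{\mathcal E}$ over two independent parameter draws. Since $\mathcal L_{\mathcal E}\le\mathcal L^2$, two posterior draws lie in $\mathcal E$ with probability

$$
\mathbb E_{\rm ref}[\mathcal L_{\mathcal E}/\mathcal L]\le(\mathbb E_{\rm ref}\mathcal L_{\mathcal E})^{1/2}. \tag{14}
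$$

If the cosine $t$ between two posterior draws tends to zero, so does the cosine between the truth and any estimator. Indeed, Cauchy–Schwarz bounds the latter's mean square by $(\mathbb Et^2)^{1/2}$.

**(a)** Take $\Sigma=I$ and $\beta$ uniform. Give $A$ independent Gaussian entries and let their variance tend to infinity at fixed $n$. Then $(I-M)\mathbf Z$ becomes independent of $(\beta,Y,V)$ in total variation. It is enough to bound the Bayes accuracy based on $(Y,V)$.

Apply (14) with $L=L_Y(V\beta)$ and $\mathcal E=\{|t|>\epsilon\}$. Under the reference law, $t$ has density at most $\sqrt q(1-t^2)^{(q-3)/2}$. Use (13) and $\log(1-t^2)\le-t^2-t^4/2$ to obtain
$$
\mathbb E[\Phi(|t|)\mathbf 1\{|t|>\epsilon\}]\le e^{-q\epsilon^4/8+o(q)}\to0 .
$$

**(b)** Along subsequences with $\mathcal I\le q$, the proof of (a) applies, since the accuracy of an equivariant estimator has the same law for every $\beta$. Otherwise $q<\mathcal I\le2r_0m$, so $\gamma\le2r_0$.

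Let $\mathcal S$ be the column space of $V$. Take $v$ as the parameter and $(Y,\mathcal S)$ as the data. Under the reference law, $Y$ is independent of $(v,\mathcal S)$ and $\mathcal S$ is uniform. The vector $v$ has uniform direction in $\mathcal S$ and an independent $\chi_m$ length. The model has density $L_Y(v)$ relative to this law.

Two reference draws $v,v'$ sharing $\mathcal S$ have a cosine $t$ with the same law as in (a). Their density relative to two independent standard Gaussians is at most $(1-t^2)^{(q-m)/2}$.

Given $t$, each draw is still standard Gaussian. By Cauchy–Schwarz, the region $|t|>0.9$ contributes at most $\Phi(1)\mathbb P(|t|>0.9)$ to the second moment. For small $r_0$, (13) bounds this by $e^{(0.62-0.83)q+o(q)}$.

Next consider $\epsilon<|t|\le0.9$. Under the model, both posterior draws have length within $\log q$ of $\sqrt m$ with probability tending to one. Restrict $\mathcal E$ accordingly. Divide the range of $t$ into intervals of length at most $1/m$. On each interval, set $c=(1-\gamma)t$ at one endpoint. The density of a $c$-correlated Gaussian pair, relative to an independent pair, has logarithm
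$$
-\frac m2\log(1-c^2)+\frac{c(t-c)|v||v'|}{1-c^2}-\frac{c^2(|v|-|v'|)^2}{2(1-c^2)} .
$$
Changing measure to this pair bounds the contribution of the interval by
$$
\exp\Big\{\log\Phi(|c|)+\frac q2\log(1-t^2)+m\,d(t,c)+o(q)\Big\},
$$
where
$$
d(t,c)=\frac12\log\frac{1-c^2}{1-t^2}-\frac{c(t-c)}{1-c^2}.
$$

Taylor's theorem gives $m\,d(t,c)\le q\gamma t^2/2+O(q\gamma t^4)+O(1)$. Also $\mathcal Ic^2\le(1-\gamma)qt^2+o(q)$. The terms of order $t^2$ cancel. For small $r_0$, the exponent is at most $-qt^4/8+o(q)$. There are only polynomially many intervals, so (14) gives $t\to_p0$ under the posterior.

Thus $Vb$ is asymptotically orthogonal to $v$ for every equivariant estimator $b$. Take $\beta=e_1$, normalize $b=(b_1,b_\perp)$ to unit length, and put $x=v/|v|$. The line through $b_\perp$ is determined by $(Y,v,(I-xx^\top)G)$, which is independent of $G^\top x$. Hence $x^\top Gb_\perp=O_p(1)$. By (2),
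$$
|b_1|\,|v|\le|x^\top Vb|+O_p(1)=o_p(\sqrt m),
$$
and so $\rho(b)\to_p0$. ∎
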